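# Counterclockwise Dissipativity, Occupation Times and a Short Proof of Evolutionary Nash Equilibrium Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a large population whose agents revise their strategies in response to payoffs produced by a possibly dynamic mechanism. Martins, Certório and Hankins studied Lipschitz learning rules satisfying positive correlation and Nash stationarity, in feedback with a counterclockwise dissipative (CCW) mechanism that has bounded Lipschitz payoff trajectories and a stationary game. They proved that the velocity of the population state tends to zero and that the state approaches the Nash equilibria of the stationary game. Their proof combines an integral bound with Barbălat's lemma, a compactness argument and an argument by contradiction. We give a shorter, direct proof of the full theorem that keeps only the integral bound. A trajectory of bounded speed spends infinite time near each of its accumulation points, so the correlation between payoffs and velocity vanishes there. Both conclusions follow from this fact.

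## I. Introduction

Evolutionary dynamics describe how the shares of a population using each strategy change as agents seek higher payoffs [2]. A *learning rule* determines how the agents react to payoffs, and a *payoff mechanism* determines how payoffs react to the agents. One speaks of *evolutionary Nash equilibrium learning* when this feedback loop drives the population state to the set of Nash equilibria. The rule is seldom known exactly, so the most useful guarantees rely only on its qualitative properties.

### A. Background On CCW Approaches

Sandholm [3] obtained such a guarantee for potential games. Fox and Shamma [4] treated dynamic mechanisms using $\delta$-passivity, a property that the replicator rule lacks [5]. Martins, Certório and Hankins [1] turned to Angeli's counterclockwise dissipativity [6]. Their main result, [1, Theorem 2], applies to every Lipschitz rule satisfying positive correlation and Nash stationarity. Its proof rests on Barbălat's lemma [7].

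Two later papers revisit the argument. Hankins, Certório, Jeng and Martins [8] allow best response terms and first order payoff modifications. They also use Barbălat's lemma, and they refer to the proof in [1] for convergence to Nash equilibria. Jeng and Martins [9] use LaSalle's invariance principle instead, but they need a state-space model and a suitable storage function. We know of no proof at the generality of [1] other than the original one.

### B. Main Objective

Our aim is a simpler proof of [1, Theorem 2] that adds no hypothesis and imports no convergence lemma or invariance principle.

### C. Contributions And Limitations Of Our Approach

- **C1** We prove the full theorem from integration by parts, the Bolzano–Weierstrass theorem and one observation about the time spent in a ball (§IV-A).
- **C2** We show that the theorem implies Barbălat's lemma for integrable Lipschitz functions with values in $[0,1]$ (§V). Every proof must therefore do at least that much work. This result is not used in C1.

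Two limitations should be noted.

- **L1** The original proof is already short, and we retain its first step. The occupation-time observation is classical. It underlies the usual proof of Barbălat's lemma and the convergence principles in [10]–[13]. Our contribution is to use it in place of the remaining steps of [1].
- **L2** Like [1, Theorem 2], the result gives neither a convergence rate nor Lyapunov stability, and it does not cover set-valued rules.

### D. Outline of the Paper

The model is in §II and the conditions on the rule are in §III. The theorem, its proof and a comparison with earlier proofs are in §IV. The example behind C2 is in §V, and §VI concludes.

**Notation.** A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm and $[a]_+:=\max\{a,0\}$.

## II. Framework and Problem Formulation

We use the model of [1]. There are $n$ strategies. At time $t$, the payoff vector is $p(t)\in\mathbb R^n$ and the population state $x(t)$ lies in the simplex
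$$\mathbb X:=\Big\{x\in[0,1]^n \ \Big|\ \textstyle\sum_i x_i=1\Big\}.$$

### A. Learning Rules And Evolutionary Dynamics

A *rule* is a continuous map $\mathcal T:\mathbb X\times\mathbb R^n\to\mathbb R_{\ge0}^{n\times n}$, where $\mathcal T_{ij}$ is the rate of switching from strategy $i$ to strategy $j$. It induces the evolutionary dynamics model
$$\dot x(t)=\mathcal V\big(x(t),p(t)\big),\qquad \mathcal V_i(x,p):=\sum_{j=1}^n\big(x_j\mathcal T_{ji}(x,p)-x_i\mathcal T_{ij}(x,p)\big).\tag{EDM}$$

### B. Payoff Mechanism And Solutions

Let $\mathscr X$ and $\mathscr P$ be the sets of Lipschitz maps from $[0,\infty)$ to $\mathbb X$ and to $\mathbb R^n$, respectively. Such maps are absolutely continuous, so integration by parts applies to them.

**Definition 1.** A *payoff mechanism* is a map $\mathfrak F:\mathscr X\to\mathscr P$. A *solution pair* $(\mathbf x,\mathbf p)$ consists of $\mathbf x\in\mathscr X$ and $\mathbf p=\mathfrak F(\mathbf x)$ such that (EDM) holds for all $t\ge0$.

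**Assumption 1.** There are a continuous map $\mathcal F_{\mathfrak F}:\mathbb X\to\mathbb R^n$, called the *stationary game*, and a finite constant $\beta_{\mathfrak F}$ such that every $\mathbf x\in\mathscr X$ and its output $\mathbf p=\mathfrak F(\mathbf x)$ satisfy the following.

1. If $\dot x(t)\to0$ as $t\to\infty$, then $p(t)-\mathcal F_{\mathfrak F}(x(t))\to0$.
2. For all $t\ge0$, $\|p(t)\|_\infty\le\beta_{\mathfrak F}$.

**Remark 1.** In [1], $\mathcal T$ and $\mathcal F_{\mathfrak F}$ are also Lipschitz, and every rule and initial state are assumed to yield exactly one solution pair. We treat any solution pair, so that setting is included.

## III. Positive Correlation And Nash Stationarity

The best responses to $p$ and the Nash equilibria of the stationary game are
$$\mathfrak B(p):=\Big\{y\in\mathbb X\ \Big|\ p'y=\max_i p_i\Big\},\qquad \mathbb{NE}(\mathcal F_{\mathfrak F}):=\Big\{x\in\mathbb X\ \Big|\ x\in\mathfrak B\big(\mathcal F_{\mathfrak F}(x)\big)\Big\}.$$

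**Definition 2.** The *correlation function* of a rule is $\wp(x,p):=p'\mathcal V(x,p)$. *Positive correlation* and *Nash stationarity* require, respectively, that for all $(x,p)$,
$$\wp(x,p)\ge0\quad\text{and}\quad\big(\wp(x,p)=0\iff\mathcal V(x,p)=0\big),\tag{PC}$$
$$\mathcal V(x,p)=0\iff x\in\mathfrak B(p).\tag{NS}$$

We will use these conditions only through their immediate consequence
$$\wp\ge0,\qquad\text{and}\qquad \wp(x,p)=0\ \Longrightarrow\ \big(\mathcal V(x,p)=0\ \text{ and }\ x\in\mathfrak B(p)\big).\tag{1}$$

## IV. Counterclockwise Dissipativity And Main Result

**Definition 3 [CCW]** ([1], after [6]). A payoff mechanism is *counterclockwise dissipative* if, with $\mathbf p=\mathfrak F(\mathbf x)$,
$$\alpha_{\mathfrak F}:=-\inf_{T>0,\ \mathbf x\in\mathscr X}\int_0^T\dot p'(t)x(t)\,dt<\infty.$$

### A. Evolutionary Nash Equilibrium Learning Theorem

> **Theorem 1** (cf. [1, Theorem 2]). Let $\mathcal T$ be a continuous rule satisfying (PC) and (NS), and let $\mathfrak F$ be a CCW payoff mechanism satisfying Assumption 1. Then every solution pair satisfies
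> $$\text{(a)}\ \ \lim_{t\to\infty}\|\dot x(t)\|=0,\qquad\quad\text{(b)}\ \ \lim_{t\to\infty}\ \inf_{y\in\mathbb{NE}(\mathcal F_{\mathfrak F})}\|x(t)-y\|=0.$$

**Proof of Theorem 1.** The trajectory $z(t):=(x(t),p(t))$ is bounded and has a Lipschitz constant $L>0$. Let $\Omega$ be its set of accumulation points as $t\to\infty$. Every sequence $t_k\to\infty$ has a subsequence along which $z$ converges to a point of $\Omega$. Hence $\Omega$ is nonempty, and a continuous function that vanishes on $\Omega$ tends to zero along $z$.

Integration by parts gives, for all $T>0$,
$$\int_0^T\wp(z(t))\,dt=\Big[p'(t)x(t)\Big]_0^T-\int_0^T\dot p'(t)x(t)\,dt\ \le\ 2\beta_{\mathfrak F}+\alpha_{\mathfrak F}.\tag{2}$$

Let $U$ be the closed ball in $\mathbb X\times\mathbb R^n$ of radius $2r>0$ about a point $z^*\in\Omega$. The trajectory comes within $r$ of $z^*$ at arbitrarily late times, and each time it stays in $U$ for the next $r/L$ time units. It therefore spends infinite time in $U$, so (2) and $\wp\ge0$ force $\inf_U\wp=0$. Letting $r\to0$ gives $\wp(z^*)=0$ by continuity. Thus, by (1),
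$$\mathcal V(x^*,p^*)=0\quad\text{and}\quad x^*\in\mathfrak B(p^*)\qquad\text{for all }(x^*,p^*)\in\Omega.\tag{3}$$

The first half of (3) gives $\dot x(t)=\mathcal V(z(t))\to0$, which is (a). Assumption 1.1 then gives $p^*=\mathcal F_{\mathfrak F}(x^*)$ on $\Omega$. The second half of (3) now says that the distance from $x$ to $\mathbb{NE}(\mathcal F_{\mathfrak F})$ vanishes on $\Omega$, which gives (b). $\square$

The proof also covers hybrid rules, in the sense of [14, Theorem 2] and [1].

> **Corollary 1.** Let $\mathcal T=\sum_{k=1}^m a_k\mathcal T^k$, where the weights are positive, each $\mathcal T^k$ is a continuous rule satisfying (PC), and $\mathcal T^1$ also satisfies (NS). If $\mathfrak F$ is CCW and satisfies Assumption 1, then (a) and (b) hold for every solution pair.

**Proof of Corollary 1.** By linearity, $\mathcal V=\sum_k a_k\mathcal V^k$ and $\wp=\sum_k a_k\wp^k\ge0$. Where $\wp$ vanishes, so does every $\wp^k$, and hence every $\mathcal V^k$. At such a point $\mathcal V=0$, and (NS) for $\mathcal T^1$ gives $x\in\mathfrak B(p)$. So (1) holds, and the preceding proof applies. $\square$

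### B. Comparing With Other Proofs

The bound (2) is from [1]. The proof there continues in four steps:

1. It observes that $t\mapsto\wp(z(t))$ is Lipschitz.
2. It invokes Barbălat's lemma to get $\wp(z(t))\to0$.
3. It transfers this limit from $\wp$ to $\mathcal V$ by compactness, which proves (a).
4. It proves (b) by contradiction, using an accumulation point.

We do not need the limit in step 2. Applying the occupation-time observation to the trajectory itself locates $\Omega$ directly. This removes steps 1 and 2, together with the proof of the imported lemma. Steps 3 and 4 reduce to reading the two halves of (3).

The vanishing of $\wp$ on $\Omega$ also appears in the proof of [8, Lemma 1], where it is deduced from steps 1 and 2. The proof of [9, Theorem 3] uses a Lyapunov function and the invariance of limit sets of an autonomous system. It yields Lyapunov stability under additional hypotheses. Our proof uses no invariance property, and the mechanism need not have a state-space model.

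## V. Example: The Theorem Contains a Case of Barbălat's Lemma

The following example shows why some step like the occupation-time observation is needed. Take $n=2$ and Smith's rule $\mathcal T_{ij}=[p_j-p_i]_+$ [15]. Then
$$\mathcal V_1=-\mathcal V_2=x_2[p_1-p_2]_+-x_1[p_2-p_1]_+,\qquad \wp=x_2[p_1-p_2]_+^2+x_1[p_2-p_1]_+^2 .$$
Both expressions vanish exactly when $x\in\mathfrak B(p)$, so (PC) and (NS) hold.

**Proposition 1.** Let $g:[0,\infty)\to[0,1]$ be Lipschitz and integrable. There is a CCW mechanism on two strategies with the following properties.

- (i) It satisfies Assumption 1 with $\mathcal F_{\mathfrak F}=0$.
- (ii) Every Lipschitz rule and initial state yield exactly one solution pair.
- (iii) For Smith's rule and $x(0)=(0,1)'$, the solution satisfies $\dot x_1(t)\ge c\,g(t)$, where $c:=\exp(-\int_0^\infty g)>0$.

Conclusion (a) applied to this mechanism gives $g(t)\to0$. The construction does not use this limit, and it meets the additional hypotheses in Remark 1.

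**Proof of Proposition 1.** Define $\mathbf x^\circ\in\mathscr X$ by $x_2^\circ(t):=\exp(-\int_0^t g)$ and $x_1^\circ:=1-x_2^\circ$. For $\mathbf x\in\mathscr X$, let
$$\tau(\mathbf x):=\inf\{t\ge0\mid x(t)\ne x^\circ(t)\}\in[0,\infty].$$
Set $\mathfrak F(\mathbf x):=\mathbf p^{\tau(\mathbf x)}$, where
$$p^\tau(t):=\big(g(t)\,e^{-[t-\tau-1]_+},\ 0\big)',\qquad p^\infty(t):=\big(g(t),0\big)'.$$
If $M$ is a Lipschitz constant of $g$, then $|\dot p_1^\tau(t)|\le(M+1)e^{-[t-\tau-1]_+}$ almost everywhere, and $\mathbf p^\tau\in\mathscr P$.

*CCW.* Split the integral at $S:=\min\{T,\tau(\mathbf x)\}$. On $[0,S]$ we integrate by parts, and on $[S,T]$ we use the bound on $\dot p_1^\tau$. Since $x_1^\circ$ is nondecreasing and $0\le g\le1$,
$$\int_0^T\dot p'x\,dt\ \ge\ g(S)x_1^\circ(S)-\int_0^S g\,\dot x_1^\circ\,dt-2(M+1)\ \ge\ -2M-3.$$

*Property (i).* Take $\beta_{\mathfrak F}=1$. If $\mathbf x\ne\mathbf x^\circ$, then $\tau(\mathbf x)$ is finite and $p(t)\to0$. If $\mathbf x=\mathbf x^\circ$, then $\dot x_1=g\,x_2^\circ\ge cg$, so $\dot x(t)\to0$ implies $p(t)\to0$.

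*Property (ii).* Fix a Lipschitz rule and an initial state. We have $\sum_i\mathcal V_i=0$, and $\mathcal V_i\ge0$ when $x_i=0$, so $\mathbb X$ is forward invariant. By the Picard–Lindelöf theorem, (EDM) with the prescribed input $\mathbf p^\tau$ has a unique solution $\mathbf y^\tau$. It lies in $\mathscr X$ because its velocity is bounded.

The solutions $\mathbf y^\tau$ and $\mathbf y^\infty$ agree on $[0,\tau+1)$. Hence $\tau(\mathbf y^\tau)=\tau$ if and only if $\tau=\sigma:=\tau(\mathbf y^\infty)$. It follows that $(\mathbf y^\sigma,\mathbf p^\sigma)$ is the only solution pair.

*Property (iii).* Under Smith's rule, $(\mathbf x^\circ,\mathbf p^\infty)$ is a solution pair starting at $(0,1)'$, and $\dot x_1^\circ\ge cg$. $\square$

## VI. Conclusions

Under the hypotheses of Theorem 1, the total correlation is finite, while the trajectory spends infinite time near each accumulation point. Every accumulation point is therefore a rest point at which the population plays a best response. This gives both conclusions of the theorem of Martins, Certório and Hankins.

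## References

[1] N. C. Martins, J. Certório, M. S. Hankins, Counterclockwise dissipativity, potential games and evolutionary Nash equilibrium learning, arXiv:2408.00647 (2024).

[2] W. H. Sandholm, *Population Games and Evolutionary Dynamics*, MIT Press, 2010.

[3] W. H. Sandholm, Potential games with continuous player sets, J. Econ. Theory 97 (2001) 81–108.

[4] M. J. Fox, J. S. Shamma, Population games, stable games, and passivity, Games 4 (2013) 561–583.

[5] S. Park, J. S. Shamma, N. C. Martins, Passivity and evolutionary game dynamics, arXiv:1803.07744 (2018).

[6] D. Angeli, Systems with counterclockwise input–output dynamics, IEEE Trans. Autom. Control 51 (2006) 1130–1143.

[7] B. Farkas, S.-A. Wegner, Variations on Barbălat's lemma, Amer. Math. Monthly 123 (2016) 825–830.

[8] M. S. Hankins, J. Certório, T. Jeng, N. C. Martins, Nash equilibrium learning in large populations with first order payoff modifications, arXiv:2504.16222 (2025).

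[9] T. Jeng, N. C. Martins, Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov, arXiv:2610.04086 (2026).

[10] J. P. LaSalle, Stability theory for ordinary differential equations, J. Differential Equations 4 (1968) 57–65.

[11] C. I. Byrnes, C. F. Martin, An integral-invariance principle for nonlinear systems, IEEE Trans. Autom. Control 40 (1995) 983–994.

[12] A. R. Teel, Asymptotic convergence from $\mathcal L_p$ stability, IEEE Trans. Autom. Control 44 (1999) 2169–2170.

[13] W. Desch, H. Logemann, E. P. Ryan, E. D. Sontag, Meagre functions and asymptotic behaviour of dynamical systems, Nonlinear Anal. 44 (2001) 1087–1109.

[14] W. H. Sandholm, Pairwise comparison dynamics and evolutionary foundations for Nash equilibrium, Games 1 (2010) 3–17.

[15] M. J. Smith, The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov, Transportation Science 18 (1984) 245–252.
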